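\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\intercal}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{PHN: The Optimal Order of Convergence of\\ Distributed Hybrid Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network of gradient-type and Newton-type agents can minimize a sum of strongly convex functions on $\RR^d$ with Lipschitz Hessians. Existing hybrid methods have linear rates. We determine the best possible order of convergence per round, $p^\star$, up to an absolute factor in $\ln p^\star$. The result holds for every network, every bandwidth of at least one vector per round, and every choice of the periods at which the agents can take Newton-type steps. The order is attained by PHN, a \underline{p}ipelined \underline{h}ybrid \underline{N}ewton method coordinated by the weakest agent. Our main contribution is the matching lower bound on the error. It applies to all randomized methods with a bounded amount of semialgebraic computation per round, so messages may be nonlinear functions of local Hessians and of exact local solves. With $O(d)$ numbers per message and bounded diameter, $p^\star=1+\Theta(\ln d/d)$ whatever the types of the agents. If one agent can only evaluate gradients, then $p^\star=1+(1+o(1))\ln d/d$ whatever the bandwidth. In particular, quadratic convergence per round requires messages of $\Omega(d^2)$ numbers.
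\end{abstract}

\section{Introduction}
We study consensus optimization over networks whose agents differ in computing power. Each agent holds one term of a sum and exchanges short messages with its neighbors, and all agents must find the minimizer of the sum. In the DISH method of Niu and Wei \cite{dish}, every agent chooses a gradient-type or a Newton-type update in every round, and any mixture converges linearly. The same paper gives quadratic and cubic rates for centralized Newton-based variants. It observes that the distributed methods lose these rates even if every agent uses second-order updates, and it attributes the loss to the approximations needed to distribute the Hessian inverse.

One may hope that a better approximation would restore the fast rates. A Newton-type agent knows its whole Hessian, and it could put any function of that matrix into a message. Known lower bounds do not exclude this possibility, since they restrict the form of the iterates, count bits, or concern exact computation. This leads to the following question.

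\vskip4pt
\emph{What is the highest order of convergence that any distributed method can reach with given agents and given links?}
\vskip4pt

We answer it for all networks. Suppose that each agent broadcasts $B\ge d$ real numbers per round, and that agent $i$ can act as a Newton-type agent once every $\tau_i$ rounds. Then agent $i$ needs about $m_i=\max\{d^2/B,\min\{d,\tau_i\}\}$ rounds to obtain and transmit a Hessian. Let $\Delta_i$ be its distance from an agent with the largest period, rounded up to one. We show that the optimal order satisfies
\[
\ln p^\star=\Theta\Big(\min_i\frac{\ln(2+m_i/\Delta_i)}{m_i+\Delta_i}\Big),
\]
with absolute constants. Thus superlinear convergence is possible for every mixture of agents. At the bandwidth of DISH, however, Newton-type agents improve $\ln p^\star$ by at most a constant factor.

The method that attains this order is built from classical ideas. The difficulty lies in the lower bound, which must hold for messages of unknown, nonlinear form. We analyze the tangent space to the set of Hessians that are consistent with an agent's messages. If the solution of a linear system barely moves along this space, then it lies near a low-dimensional subspace that the \emph{sender} could have named one exchange earlier. This gives an induction on the number of exchanges. We then hide a fresh linear system near the minimizer at each of infinitely many scales.

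\subsection{Related Works}
Our results connect three lines of work.

\vskip4pt
\noindent{\bf Hybrid and Second-Order Distributed Methods.}
Methods that mix first-order and second-order agents \cite{dish,fedhybrid,li,yu} have linear guarantees. Superlinear convergence with compressed communication is known for server-client systems, through quasi-Newton updates \cite{daveqn} or Hessian learning \cite{islamov,fednl}. On general graphs it is known through finite-time consensus \cite{zhang}. NEWTON-STAR \cite{islamov} converges quadratically with $O(d)$ numbers per round, but it is given the Hessian at the optimum in advance. Our lower bound shows that no method can do this without such information.

\vskip4pt
\noindent{\bf Order and Efficiency of Iterations.}
Reusing a Jacobian for several steps goes back to Shamanskii \cite{shamanskii}; see also \cite{ortega,doikov}. Brent \cite{brent} compared the efficiencies of such methods. Incremental Newton methods \cite{rodomanov} combine local models built at different points. PHN uses both ideas. Upper bounds on the order are known for scalar equations \cite{bww} and for classes of stationary iterations \cite{wozniakowski}. For second-order oracles, \cite{ass} proves that a $\ln\ln(1/\epsilon)$ term is necessary. These results do not involve communication constraints.

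\vskip4pt
\noindent{\bf Communication Lower Bounds.}
The multi-round bounds of Arjevani and Shamir \cite{as} assume that iterates lie in a prescribed span. The bounds of \cite{tl,ak} count bits. Abelson \cite{abelson} studied protocols that exchange real numbers, using differential arguments. The closest result to our two-party bound is by Luo and Tsitsiklis \cite{lt}. For a class of algebraic protocols, they show that computing an entry of $(X+Y)^{-1}$ exactly takes $\Omega(d^2)$ numbers. We need a bound on the accuracy after a given number of exchanges. Our induction resembles pointer chasing \cite{nw}, and our use of unqueried regions follows the resisting oracles of \cite{ny}.

\subsection{Contributions}
Our contributions are the following.
\begin{enumerate}
\item We characterize $\ln p^\star$ up to an absolute factor for every network, bandwidth $B\ge d$, and set of periods (Theorem \ref{thm:main}).
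\item We obtain the sharp asymptotic order when some agent is purely gradient-type (Theorem \ref{thm:sharp}). The impossibility part also applies to centralized quasi-Newton methods.
\item We give a method, PHN, that attains the bound of Theorem \ref{thm:main} (Theorem \ref{thm:phn}).
\item We prove a tradeoff between exchanges and accuracy for linear systems under general semialgebraic messages (Proposition \ref{prop:two}).
\end{enumerate}

\subsection{Notation and Outline}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\Sym$ for the symmetric $d\times d$ matrices, and $\mathbf e_j$ for the coordinate vectors. A map is \emph{semialgebraic of complexity at most $S$} if its graph is a Boolean combination of at most $S$ polynomial inequalities of degree at most $S$. The coefficients may be arbitrary real numbers.

Section \ref{sec:model} defines the model and states the main results. Section \ref{sec:phn} presents PHN. Section \ref{sec:lower} gives the lower bound. The appendix contains all proofs not given in the text.

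\section{Hybrid Networks and Their Optimal Order}\label{sec:model}

\subsection{Problem Formulation}
There are $n\ge2$ agents on a connected undirected graph of diameter $D$. They seek the minimizer $x^\star$ of $F=\sum_{i=1}^n f_i$, where $f_i:\RR^d\to\RR$ belongs to agent $i$. We fix constants $0<\mu<\ell$ and $M>0$.

\begin{assumption}\label{ass:f}
Each $f_i$ is twice differentiable, $\mu I\preceq\nabla^2f_i\preceq\ell I$, and $\nabla^2 f_i$ is $M$-Lipschitz.
\end{assumption}

\subsection{Distributed Hybrid Methods}
The network has an integer \emph{bandwidth} $B\ge d$. Agent $i$ has a \emph{period} $\tau_i\in\{1,2,\dots,\infty\}$. It is \emph{Newton-type} in the rounds divisible by $\tau_i$ and \emph{gradient-type} in the other rounds. So $\tau_i=1$ and $\tau_i=\infty$ describe the two pure types, and the other values describe agents that switch. We consider all methods of the following form.

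\begin{assumption}\label{ass:method}
There is an integer $S$, which may be arbitrarily large, such that the following hold.
\begin{enumerate}[(a)]
\item Each agent stores at most $S$ real numbers, whose initial values do not depend on the objective. Among them is its estimate of $x^\star$.
\item In each round, an agent performs at most $S$ steps. A step is an oracle call, or applies a semialgebraic map of complexity at most $S$ to the memory. The list of steps may depend on the agent, the round, the network, the constants above, and a shared random seed.
\item In a gradient-type round, agent $i$ makes at most one call, which returns $f_i(x)$ and $\nabla f_i(x)$ at a chosen point $x$. In a Newton-type round, a call may also return $\nabla^2f_i(x)$. It may instead return the minimizer $x$ of $f_i(x)+v^\T x+x^\T Px/2$ for chosen $v$ and $P\succeq0$. In all cases $x$ is the \emph{query point}.
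\item At the end of each round, each agent broadcasts $B$ of its numbers, and its neighbors store them.
\end{enumerate}
\end{assumption}

The steps include branching, matrix inversion, eigendecomposition, top-$k$ and random sparsification, and quasi-Newton updates. DISH with its gradient-type and Newton-type scalings is covered with $B=2d$. Some bound like $S$ is needed. Without one, an agent could round its Hessian and interleave all the digits in one real number, and bandwidth would have no meaning.

\begin{definition}
Let $x_i^t$ be the estimate of agent $i$ after $t$ rounds, and let $E_t=\max_i\|x_i^t-x^\star\|$. A method has \emph{order} $p>1$ if there is $r>0$ with the following property. On every instance with $\|x^\star\|\le r$, almost surely there is $c>0$ such that $E_t\le\exp(-cp^t)$ for all large $t$. The \emph{optimal order} $p^\star$ is the supremum of the orders of all methods.
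\end{definition}

This is the usual local notion of R-order \cite{ortega}, with the origin as the starting point.

\subsection{Main Results}
Let $o$ be an agent with the largest period. We define
\begin{equation}\label{eq:psi}
\begin{gathered}
m_i=\max\big\{d^2/B,\ \min\{d,\tau_i\}\big\},\qquad \Delta_i=\max\{1,\dist(i,o)\},\\
\Phi(m,\Delta)=\frac{\ln(2+m/\Delta)}{m+\Delta},\qquad \Psi=\min_i\Phi(m_i,\Delta_i).
\end{gathered}
\end{equation}

\begin{theorem}[Optimal Order]\label{thm:main}
Under Assumptions \ref{ass:f} and \ref{ass:method}, for every network, bandwidth, and set of periods,
\[
\Psi/36\le\ln p^\star\le222\,\Psi .
\]
\end{theorem}

\begin{theorem}[One Gradient-Type Agent]\label{thm:sharp}
Suppose that $\tau_i=\infty$ for some $i$. Then $\ln p^\star\le\ln(2d+5)/d$ for every $B$, and this bound also holds when $n=1$. If $d\to\infty$ and $\ln D=o(\ln d)$, then
\[
p^\star=1+(1+o(1))\,\frac{\ln d}{d}.
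\]
\end{theorem}

\begin{remark}
The function $\Phi$ decreases in both arguments, and $D/2\le\max_i\Delta_i\le D$. Theorem \ref{thm:main} therefore has the following consequences.
\begin{enumerate}[(a)]
\item If $B=O(d)$, then $\ln p^\star=\Theta(\Phi(d,D))$ for all periods. Making every agent Newton-type changes $\ln p^\star$ by at most a constant factor.
\item The order stays bounded away from one if and only if $D$, $d^2/B$, and $\min\{d,\max_i\tau_i\}$ all stay bounded.
\item If $B\ge d^2$ and $D=O(1)$, then $\ln p^\star=\Theta(\ln(2+m)/m)$ with $m=\min\{d,\max_i\tau_i\}$. Occasional Newton-type rounds give more than a constant-factor gain exactly when every agent has them much more often than once in $d$ rounds.
\item The positions of the weak agents matter. Take $B=d^2$ and a path of length $\lfloor d/\ln d\rfloor$. Let two agents have period $\infty$ and the others period one. Then $\ln p^\star=\Theta(\ln d/d)$ if the two are adjacent, and $\ln p^\star=\Theta(\ln\ln d/d)$ if they are the endpoints.
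\end{enumerate}
\end{remark}

\section{PHN: A Pipelined Hybrid Newton Method}\label{sec:phn}
PHN uses a shortest-path tree rooted at $o$. Let $\delta_i=\dist(i,o)$. Time is divided into \emph{slots} of three rounds, one for each broadcast in Algorithm \ref{alg:phn}. The root computes an iterate $w^t$ in slot $t$, and agent $i$ holds $w^{t-\delta_i}$ in that slot. We set $w^t=0$ for $t\le0$. The network starts at a negative slot, early enough for all data needed for $w^1$ to arrive. Let
\[
p=\exp(\Psi/12),\qquad \epsilon_t=\frac{\mu}{4M}\,2^{-p^t}\quad(t\in\RR).
\]

Each agent keeps an estimate of its own Hessian. If $\tau_i\le d$, it evaluates $\nabla^2f_i$ at the point it holds in each Newton-type round. Otherwise it builds a forward-difference matrix in every group of $d$ consecutive slots, one column per slot. It does so at the point $w^s$ that it holds in the first slot of the group, with step $\epsilon_s/\sqrt d$.

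A matrix is sent in $P=\lceil d^2/B\rceil$ packets, numbered $0,\dots,P-1$. The transmitted matrices carry version numbers. The root uses version $v(t)=\lfloor t/P\rfloor-1$ to compute $w^t$.

\begin{algorithm}[ht]
\caption{PHN: slot $t$ at agent $i$}\label{alg:phn}
\begin{algorithmic}[1]
\STATE If $i=o$ and $t\ge1$, set $w^t=\big(\sum_jJ_j^{v(t)}\big)^{-1}Q_o^{t-1}$.
\STATE Write $t+\delta_i=vP+l$ with $0\le l<P$. If $l=0$, let $J_i^v$ be the latest completed Hessian estimate.
\STATE Adopt $y=w^{t-\delta_i}$ as the estimate of $x^\star$, and broadcast it.
\STATE Broadcast $Q_i^t=J_i^{v(t+\delta_i+1)}y-\nabla f_i(y)+\sum_{j\text{ child of }i}Q_j^{t-1}$.
\STATE Broadcast the sum of packet $l$ of $J_i^v$ and the packets sent by the children in slot $t-1$.
\STATE Continue the local Hessian estimation.
\end{algorithmic}
\end{algorithm}

In Line 4, each agent uses the version that the root will be using when the message arrives. This keeps the local models consistent, although their gradients have different ages. A slot needs at most two gradient calls, so PHN satisfies Assumption \ref{ass:method}.

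\begin{theorem}[Convergence of PHN]\label{thm:phn}
Under Assumption \ref{ass:f}, if $\|x^\star\|\le\mu/(8M)$, then $\|w^t-x^\star\|\le\epsilon_t$ for all $t$. Hence PHN has order $\exp(\Psi/36)$ per round.
\end{theorem}

\begin{remark}
Any prescribed starting radius can be handled by first running a fixed number of gradient steps over the tree. The type of an agent limits its access to $f_i$ and not its linear algebra. In PHN every agent stores $d\times d$ matrices, and the root solves linear systems.
\end{remark}

\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Preliminaries}
Fix two agents $a$ and $b$ at distance $\Delta\ge1$. An \emph{epoch} is an interval of rounds of one of the following types. Each epoch has a \emph{weight} $\omega$.
\begin{enumerate}[(I)]
\item Its length is at most $(k+1)\Delta$, where $k\ge0$ is an integer with $k\Delta B\le d^2/16$. The weight is $k+2$.
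\item Its length is at most $(k+1)\Delta$, where $k\ge0$ is an integer with $k\Delta(d+1)\le d^2/16$. Both $a$ and $b$ are gradient-type throughout. The weight is $k+2$.
\item Its length is $k\le d$, and $a$ is gradient-type throughout. The weight is $k+1$.
\end{enumerate}
We will show that an epoch multiplies the number of correct digits by at most $2\omega+3$.

We use the following facts about semialgebraic sets \cite{bcr,vdd}. Sets defined from them by first-order formulas are semialgebraic, with complexity bounded in terms of the formula. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is $C^1$ outside a semialgebraic set with empty interior, and every such set lies in the zero set of a nonzero polynomial. A bounded semialgebraic function of $\rho$ has a limit as $\rho\downarrow0$. If the limit is zero, the function is $O(\rho^\nu)$ for some $\nu>0$.

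We also use Wongkew's theorem \cite{wongkew}. Within a fixed ball, the points at distance at most $\iota\le1$ from the zero set of a nonzero polynomial have volume at most $C\iota$. Here $C$ depends only on the ball, the dimension, and the degree.

\subsection{The Error After a Sequence of Epochs}

\begin{theorem}[Error Lower Bound]\label{thm:lower}
Partition the rounds into consecutive epochs $I_0,I_1,\dots$ with weights $\omega_0,\omega_1,\dots$. Fix a method satisfying Assumption \ref{ass:method}. For every sufficiently small $R_0>0$, there is an instance satisfying Assumption \ref{ass:f} with $\|x^\star\|\le R_0$ such that, with probability at least $1/2$ over the seed,
\[
\|x_a^t-x^\star\|\ \ge\ \tfrac12\,R_0^{\,\prod_{j=0}^e(2\omega_j+3)}\qquad\text{for all $e$ and all $t$ with }t+1\in I_e .
\]
If all epochs have type {\rm(III)}, agent $b$ is not needed.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
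The proof has four steps. {\it Step 1} collects three lemmas. {\it Step 2} bounds the accuracy attainable for one linear system. {\it Step 3} builds an objective that contains such a system at every scale. {\it Step 4} combines them. The lemmas and propositions are proved in Appendix \ref{app:lower}.

\vskip4pt
{\it Step 1: Preparation.}
The first lemma says that a small semialgebraic function has a small derivative at almost every point.

\begin{lemma}\label{lem:markov}
Let $U\subset\RR^N$ be an open box and let $\rho_1>0$.
\begin{enumerate}[(a)]
\item Let $Z\subset U\times(0,\rho_1)$ be semialgebraic with empty interior. For almost every $\theta\in U$, we have $(\theta,\rho)\notin Z$ for all small $\rho$.
\item Let $\phi$ be a semialgebraic map on $U\times(0,\rho_1)$. For almost every $\theta$, the map is differentiable at $(\theta,\rho)$ for all small $\rho$, and $\|\partial_\theta\phi(\theta,\rho)\|=O(\|\phi(\theta,\rho)\|)$ as $\rho\downarrow0$.
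\end{enumerate}
\end{lemma}

The second lemma makes such asymptotic statements uniform over a family of protocols.

\begin{lemma}\label{lem:uniform}
Let $Z_{c,\rho}$ be a semialgebraic family of subsets of a bounded open box $U$, where $c$ ranges over a semialgebraic set. Suppose that for every semialgebraic curve $c(\rho)$, no ball is contained in $Z_{c(\rho),\rho}$ for all small $\rho$. Then there are $\nu,\rho_0>0$ such that $\operatorname{vol}(Z_{c,\rho})\le\rho^\nu\operatorname{vol}(U)$ for all $c$ and all $\rho\le\rho_0$.
\end{lemma}

The third lemma describes what a short message can reveal about a matrix. Let $s=\lfloor d/4\rfloor$, and let $T$ be a subspace of $\Sym$. We call $z\in\RR^d$ \emph{$(T,\eta)$-thin} if there is a subspace $V\subset\RR^d$ of dimension at least $d-s$ such that
\[
|v^\T Zz|\le\eta\,\|v\|\,\|Z\|_F\qquad\text{for all }v\in V,\ Z\in T .
\]

\begin{lemma}\label{lem:thin}
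Let $d\ge4$ and $\eta,r>0$, and let $T\subset\Sym$ have codimension at most $d^2/16$. There is a subspace $K\subset\RR^d$ of dimension at most $s$ such that every $(T,\eta)$-thin vector of norm at most $r$ is within distance $2(s+1)\eta$ of $K$.
\end{lemma}

\vskip4pt
{\it Step 2: One Linear System.}
Let $\cU$ be the box of symmetric matrices with entries in $(-1/d,1/d)$, so $\|X\|\le1$ on $\cU$. Fix $\lambda>0$. For $\lambda I\preceq H\preceq3\lambda I$, $0<\rho\le\lambda/4$, and $X,Y\in\cU$, define
\begin{equation}\label{eq:z}
\widehat H=H+\rho(X+Y),\qquad z=\widehat H^{-1}\mathbf e_1 .
\end{equation}
The eigenvalues of $\widehat H$ lie in $[\lambda/2,4\lambda]$.

In a \emph{$k$-exchange protocol}, one party holds $X$ and the other holds $Y$. In exchange $j=1,\dots,k$ they send vectors
\[
\alpha_j=\alpha_j(X,\beta_1,\dots,\beta_{j-1}),\qquad\beta_j=\beta_j(Y,\alpha_1,\dots,\alpha_{j-1}).
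\]
Their \emph{views} after $k$ exchanges are $(X,\beta_1,\dots,\beta_k)$ and $(Y,\alpha_1,\dots,\alpha_k)$. In the next two propositions, all maps are semialgebraic of complexity at most $S'$, and they may depend on $H$ and $\rho$. The constants $\nu,\rho_0>0$ depend only on $d$, $k$, $\lambda$, and $S'$.

\begin{proposition}\label{prop:two}
Let $X,Y$ be independent and uniform on $\cU$. Suppose that each party sends at most $d^2/16$ numbers in total, and let $\hat z$ be a function of one view after $k$ exchanges. Then $\Pr(\|\hat z-z\|\le\rho^{k+2})\le\rho^\nu$ for all $\rho\le\rho_0$.
\end{proposition}

\begin{proposition}\label{prop:one}
Let $X$ be uniform on $\cU$, let $Y=0$, and let $1\le k\le d$. Suppose that each of $u_1,\dots,u_{k-1}\in\RR^d$ is a function of the preceding products $Xu_j$, and let $\hat z$ be a function of $Xu_1,\dots,Xu_{k-1}$. Then $\Pr(\|\hat z-z\|\le\rho^{k+1})\le\rho^\nu$ for all $\rho\le\rho_0$.
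\end{proposition}

\vskip4pt
{\it Step 3: The Hard Instance.}
Let $\bar\mu=(\mu+\ell)/2$ and $\lambda=n\bar\mu/2$. Start from $f_i^{(0)}(x)=\bar\mu\|x\|^2/2$, $c_0=0$, and $H_0=2\lambda I$. Draw all $X_e,Y_e$ independently and uniformly from $\cU$, except that $Y_e=0$ if $I_e$ has type (III). Define
\begin{equation}\label{eq:scales}
\begin{gathered}
\rho_e=R_e^2,\qquad\sigma_e=R_e^3,\qquad R_{e+1}=\sigma_e\rho_e^{\omega_e}=R_e^{2\omega_e+3},\\
H_{e+1}=H_e+\rho_e(X_e+Y_e),\qquad c_{e+1}=c_e+\sigma_eH_{e+1}^{-1}\mathbf e_1 .
\end{gathered}
\end{equation}
Let $\cB_e$ be the closed ball with center $c_e$ and radius $R_e$, and let $\cB_e'$ be the concentric closed ball of half the radius. Fix a $C^3$ function $\chi$ that equals one on $(-\infty,1/4]$, equals zero on $[1,\infty)$, and is a polynomial in between. With $u=x-c_e$, put
\begin{align*}
f_a^{(e+1)}(x)&=f_a^{(e)}(x)+\chi(\|u\|^2/R_e^2)\big(\rho_eu^\T X_eu/2-\sigma_e\mathbf e_1^\T u\big),\\
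f_b^{(e+1)}(x)&=f_b^{(e)}(x)+\chi(\|u\|^2/R_e^2)\,\rho_eu^\T Y_eu/2 .
\end{align*}
The functions of the other agents do not change.

\begin{lemma}\label{lem:instance}
If $R_0$ is small enough, then for all draws we have $\cB_{e+1}\subset\cB_e'$ and $\lambda I\preceq H_e\preceq3\lambda I$. The instances $f^{(e)}$ converge to an instance $f$, and all of these satisfy Assumption \ref{ass:f}. The minimizer $x^\star$ for $f$ lies in every $\cB_e'$. Outside $\cB_e$, the instances $f$ and $f^{(e')}$ with $e'\ge e$ all agree.
\end{lemma}

\vskip4pt
{\it Step 4: Combining the Scales.}
Fix the seed, and let $L$ bound the lengths of the epochs. The \emph{marked points} of a round are the query points of $a$ and $b$, together with the estimate of $a$ at the start of the round. Let $\cA_e$ be the event that, in the run on $f^{(e+1)}$, all marked points of $I_0,\dots,I_e$ lie outside $\cB_{e+1}$. Let $\cA_{-1}$ be the sure event.

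\begin{proposition}\label{prop:epoch}
On $\cA_e$, the runs on $f$ and on all $f^{(e')}$ with $e'>e$ coincide through $I_e$. Moreover, there is $\nu>0$, independent of $e$, $R_0$, and the seed, such that for all small $R_0$,
\[
\Pr(\cA_{e-1}\setminus\cA_e)\le3SL\,(2e+3)^{2SL}\rho_e^\nu .
\]
\end{proposition}

Since $\rho_e\le R_0^{5^e}$, these bounds sum to at most $1/2$ when $R_0$ is small. So for each seed, all events $\cA_e$ hold with probability at least $1/2$ over the instance. By Fubini's theorem, for some instance they all hold with probability at least $1/2$ over the seed. In that case $x_a^t\notin\cB_{e+1}$ whenever $t+1\in I_e$, while $x^\star\in\cB_{e+1}'$. Hence $\|x_a^t-x^\star\|\ge R_{e+1}/2$, and \eqref{eq:scales} gives the claim.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:sharp} follow by choosing the epochs; see Appendix \ref{app:main}.

\begin{remark}
The hard functions are arbitrarily close in $C^3$ to one common quadratic. So the bound persists for condition numbers arbitrarily near one and for arbitrarily similar local Hessians. More smoothness also helps little. For $q\ge2$, take $\chi\in C^{q+1}$, $\rho_e=R_e^q$, and $\sigma_e=R_e^{q+1}$. The same proof gives a $C^{q+1}$ instance, with $q(\omega+1)+1$ in place of $2\omega+3$. The asymptotic formula in Theorem \ref{thm:sharp} is therefore the same for every fixed $q$.
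\end{remark}

\section{Conclusions}
We have determined the optimal order of convergence of distributed hybrid methods, up to an absolute factor in its logarithm. The loss of quadratic convergence observed for DISH is shared by every method in our model with messages of the same size. A smaller superlinear order is available to every mixture of agents, and PHN attains the optimal one up to this factor.

The results concern the local rate in exact arithmetic. They do not limit the benefit of Newton-type agents in the initial phase, where conditioning matters. Open directions include the sharp constant when bandwidth is the bottleneck, analytic objectives, and attaining the optimal order when weak agents have only $O(d)$ memory.

\appendix

\section{Proofs in Section \ref{sec:phn}}

\begin{proof}[Proof of Theorem \ref{thm:phn}]
We first check the timing. Agent $i$ fixes $J_i^v$ in slot $vP-\delta_i$. The version it needs in Line 4 of slot $t$ is therefore fixed by slot $t+1-P\le t$. A child sends packet $l$ of version $v$ one slot before its parent does. So the root knows $\sum_jJ_j^v$ after slot $vP+P-1$, and this is at most $t-1$ when $v=v(t)$.

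Fix $t\ge1$, and write $J_i=J_i^{v(t)}$ and $J=\sum_iJ_i$. Unrolling Line 4 gives
\[
Jw^t=\sum_i\big[J_iy_i-\nabla f_i(y_i)\big],\qquad y_i=w^{t-1-2\delta_i}.
\]
Put $A_i=6\Delta_i$ and $A_i'=6(m_i+\Delta_i)$. The index of $y_i$ is at least $t-A_i$. The matrix $J_i$ was fixed after slot $t-2P-\delta_i$, and its base point was held at most $2m_i$ slots before it was fixed. As $P\le2m_i$, this base point is $w^s$ for some $s$ with $t-A_i'\le s<t$.

We now use induction on $t$. The claim holds for $t\le0$, since $\epsilon_t$ is decreasing and $\epsilon_0=\mu/(8M)$. A forward-difference matrix with step $h$ has error at most $\sqrt d\,Mh/2$. So for both kinds of estimate,
\[
\|J_i-\nabla^2f_i(x^\star)\|\le\tfrac32M\epsilon_{t-A_i'}\le\tfrac38\mu,\qquad\text{and hence}\qquad\|J^{-1}\|\le\frac{2}{n\mu}.
\]
Let $\bar H_i$ be the average of $\nabla^2f_i$ over the segment from $x^\star$ to $y_i$. Then $\|\bar H_i-\nabla^2f_i(x^\star)\|\le M\epsilon_{t-A_i}/2$, so $\|J_i-\bar H_i\|\le2M\epsilon_{t-A_i'}$. Since $\sum_i\nabla f_i(x^\star)=0$,
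\begin{equation}\label{eq:err}
w^t-x^\star=J^{-1}\sum_i(J_i-\bar H_i)(y_i-x^\star).
\end{equation}
It follows that
\[
\|w^t-x^\star\|\le\frac{4M}{\mu}\max_i\epsilon_{t-A_i}\epsilon_{t-A_i'}=\frac{\mu}{4M}\max_i2^{-p^t(p^{-A_i}+p^{-A_i'})}.
\]
It remains to show that $p^{-A_i}+p^{-A_i'}\ge1$. With $r=A_i'/A_i$, the definition of $p$ gives $\ln p\le\ln(1+r)/(2A_i')$. Using $\ln(1+r)\le r/\sqrt{1+r}$, we get
\[
1-p^{-A_i}\le A_i\ln p\le\frac{\ln(1+r)}{2r}\le(1+r)^{-1/2}\le p^{-A_i'}.
\]
This completes the induction. A slot has three rounds and the estimates lag by a bounded number of slots, so the order per round is $p^{1/3}$.
\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:markov}]
(a) The set $Z$ lies in the zero set of a nonzero polynomial $G$. Write $G=\rho^jG_0$ with $G_0(\cdot,0)\not\equiv0$. The claim holds at every $\theta$ with $G_0(\theta,0)\ne0$.

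(b) It suffices to treat scalar $\phi$. Its graph lies in the zero set of a squarefree polynomial $P(\theta,\rho,w)$ of positive degree in $w$. Choose a nonzero polynomial $G(\theta,\rho)$ that vanishes at the discontinuities of $\phi$ and is divisible by the leading coefficient and the discriminant of $P$ in $w$. Write $G=\rho^jG_0$ as above, and take $\theta_0$ with $G_0(\theta_0,0)\ne0$.

On the product of a small complex polydisc around $\theta_0$ and a small punctured disc around $\rho=0$, the roots of $P$ are finite and simple. This product has fundamental group $\mathbb Z$. So for some integer $q$, the roots are single-valued holomorphic functions of $(\theta,\rho^{1/q})$. They become bounded when multiplied by the leading coefficient, so they have at most a pole along $\rho=0$.

For real $\theta$ near $\theta_0$ and small $\rho>0$, the function $\phi$ is continuous, so it equals one of these roots. Thus either $\phi=0$ there, or $\phi=\rho^\gamma\psi(\theta,\rho^{1/q})$, where $\psi$ is holomorphic near $(\theta_0,0)$ and $\psi(\cdot,0)\not\equiv0$. In the second case the claim holds wherever $\psi(\theta,0)\neq0$, which excludes only a null set. Countably many such neighborhoods cover almost all of $U$.
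\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Let $\iota(\rho)$ be the supremum, over all $c$, of the radii of open balls contained in $Z_{c,\rho}$. Set $\iota(\rho)=0$ if there are none. This function is bounded and semialgebraic, so it has a limit $\iota_0$ as $\rho\downarrow0$.

Suppose that $\iota_0>0$. For small $\rho$, select semialgebraically a parameter $c(\rho)$ and the center of a ball of radius $\iota_0/2$ inside $Z_{c(\rho),\rho}$. The centers converge. So one fixed ball of radius $\iota_0/4$ lies in $Z_{c(\rho),\rho}$ for all small $\rho$, contrary to the hypothesis. Hence $\iota(\rho)=O(\rho^{2\nu})$ for some $\nu>0$.

Every point of $Z_{c,\rho}$ is within distance $\iota(\rho)$ of its boundary. The boundary lies in the zero set of the product of those defining polynomials of $Z_{c,\rho}$ that are not identically zero. This product has bounded degree. Wongkew's theorem gives $\operatorname{vol}(Z_{c,\rho})=O(\rho^{2\nu})$ uniformly in $c$.
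\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Let $W$ be the set of thin vectors of norm at most $r$. It is compact because Grassmannians are compact. Put $\tau=2(s+1)\eta$. Choose $0\le j\le d$ and $z_1,\dots,z_j\in W$ to maximize $\operatorname{vol}(z_1,\dots,z_j)/\tau^j$, where $\operatorname{vol}$ is the volume of the parallelepiped and the empty family has value one.

Adding a vector cannot increase this ratio, so all of $W$ is within distance $\tau$ of $K=\operatorname{span}(z_1,\dots,z_j)$. Removing a vector cannot increase it either, so each $z_i$ has distance at least $\tau$ from the span of the others. We show that $j\le s$.

Suppose not, and let $\mathbf Z=[z_1,\dots,z_{s+1}]$. For every $c\in\RR^{s+1}$,
\[
\|\mathbf Zc\|\ge\tau\max_i|c_i|\ge\tau\|c\|/\sqrt{s+1}.
\]
Let $V_i$ be the subspace that witnesses the thinness of $z_i$, intersected with the orthogonal complement of $z_1,\dots,z_{s+1}$. Then $\dim V_i\ge d-2s-1\ge d/4$. The matrices $\mathbf V=[v_1,\dots,v_{s+1}]$ with $v_i\in V_i$ therefore form a space of dimension at least $(s+1)d/4>d^2/16$. Hence there is such a $\mathbf V\neq0$ with
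\[
Z=\mathbf V\mathbf Z^\T+\mathbf Z\mathbf V^\T\in T .
\]
Since $\mathbf V^\T\mathbf Z=0$, we have
\[
\|Z\|_F=\sqrt2\,\|\mathbf V\mathbf Z^\T\|_F\ge\sqrt2\,\tau\|\mathbf V\|_F/\sqrt{s+1}>0 .
\]
On the other hand, thinness gives
\[
\|Z\|_F^2=2\sum_iv_i^\T Zz_i\le2\eta\sqrt{s+1}\,\|\mathbf V\|_F\|Z\|_F .
\]
Together these imply $\tau\le\sqrt2(s+1)\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Maps of complexity at most $S'$ form finitely many semialgebraic families, parametrized by their coefficients. We apply Lemma \ref{lem:uniform} with $\theta=(X,Y)$, and with $c$ consisting of $H$ and these coefficients. We may thus assume that $H$ and all the maps depend semialgebraically on $\rho$. It suffices to prove the following claim and use it with $\gamma=k+2$ and a single point.

\vskip4pt
\noindent\emph{Claim $k$.} Let $\hat z+K$ be an affine subspace of dimension at most $s$ that is a semialgebraic function of $\rho$ and of one view after $k$ exchanges. Let $\gamma>k+1$ be rational. Then the set of $\theta$ for which $\dist(z,\hat z+K)=O(\rho^\gamma)$ as $\rho\downarrow0$ is null.
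\vskip4pt

We argue by induction on $k$. Suppose that this set, $\Theta$, has positive measure. By symmetry, assume that the view belongs to the holder of $Y$.

\vskip4pt
\noindent\textit{The consistent matrices.} For the run on $(X,Y)$, define
\[
\Sigma=\{X'\in\cU:\ \alpha_j(X',\beta_1,\dots,\beta_{j-1})=\alpha_j(X,\beta_1,\dots,\beta_{j-1})\text{ for all }j\le k\}.
\]
Let $T$ be the linear span of the tangent cone of $\Sigma$ at $X$. For $k\ge1$, the space $T$ is a semialgebraic function of $\rho$ and $(X,\beta_1,\dots,\beta_{k-1})$. This is the view of the holder of $X$ after $k-1$ exchanges. For $k=0$ we have $T=\Sym$.

Let $\alpha(X,Y,\rho)$ be the list $(\alpha_1,\dots,\alpha_k)$ produced by the run on $(X,Y)$. Equal messages from one party produce equal replies from the other. So induction on $j$ shows that
\[
\Sigma=\{X'\in\cU:\ \alpha(X',Y,\rho)=\alpha(X,Y,\rho)\}.
\]
In particular, $\hat z$ and $K$ do not change when $X$ moves in $\Sigma$ with $Y$ fixed.

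The map $\alpha$ has at most $d^2/16$ components. Outside a semialgebraic set with empty interior, it is $C^1$ and $\partial_X\alpha$ has locally constant rank. We apply Lemma \ref{lem:markov}(a) and the constant rank theorem. For almost every $\theta$ and all small $\rho$, the set $\Sigma$ is a $C^1$ manifold near $X$. Its tangent space is $T$, which has codimension at most $d^2/16$.

\vskip4pt
\noindent\textit{The solution is thin.} Let $\Pi$ be the orthogonal projector onto $K^\perp$, and let $\phi=\Pi(z-\hat z)$. Then $\|\phi\|=\dist(z,\hat z+K)$. Differentiating along a curve in $\Sigma$ and using \eqref{eq:z} gives
\[
\partial_X\phi\,[Z]=-\rho\,\Pi\widehat H^{-1}Zz\qquad(Z\in T).
\]
By Lemma \ref{lem:markov}(b), for almost every $\theta\in\Theta$ we obtain $\|\Pi\widehat H^{-1}Zz\|\le O(\rho^{\gamma-1})\|Z\|_F$, uniformly over $Z\in T$. The space $V=\widehat H^{-1}K^\perp$ has dimension at least $d-s$. For $v\in V$,
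\[
|v^\T Zz|=|(\widehat Hv)^\T\Pi\widehat H^{-1}Zz|\le O(\rho^{\gamma-1})\|v\|\|Z\|_F .
\]
Fix a rational $\gamma'$ with $k<\gamma'<\gamma-1$. Then $z$ is $(T,\rho^{\gamma'})$-thin for almost every $\theta\in\Theta$ and all small $\rho$.

\vskip4pt
\noindent\textit{The case $k=0$.} Take a unit vector $v\in V$, and let $Z=vz^\T+zv^\T\in T$. Then $v^\T Zz\ge\|z\|^2$ and $\|Z\|_F\le2\|z\|$. So $\rho^{\gamma'}\ge\|z\|/2\ge1/(8\lambda)$, which fails for small $\rho$.

\vskip4pt
\noindent\textit{The case $k\ge1$.} If $d\le3$, no numbers are sent, and Claim $0$ applies. Let $d\ge4$. Use Lemma \ref{lem:thin} with $\eta=\rho^{\gamma'}$ and $r=2/\lambda$ to select a subspace $K'$ semialgebraically from $(T,\rho)$. Put $K'=\{0\}$ if the codimension of $T$ is too large. Then $K'$ has dimension at most $s$ and is a function of $\rho$ and of one view after $k-1$ exchanges. For almost every $\theta\in\Theta$ we have $\dist(z,K')=O(\rho^{\gamma'})$. Since $\gamma'>k$, this contradicts Claim $k-1$.
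\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
By Lemma \ref{lem:uniform}, we may again assume semialgebraic dependence on $\rho$. It suffices to show that $\rho^k=O(\|z-\hat z\|)$ for almost every $X$.

Let $K_j=\operatorname{span}(u_1,\dots,u_j)$ and $K_0=\{0\}$. For $1\le j<k$, let $\phi_j$ be the projection of $z$ onto $K_j^\perp$, and take a unit vector $w\in K_j^\perp$. For $j=k$, let $\phi_k=z-\hat z$, and take a unit vector $w\in K_{k-1}^\perp$. These vectors exist because $k\le d$. Put $\phi_0=z$.

Fix $1\le j\le k$. Both $\phi_{j-1}$ and $w$ lie in $K_{j-1}^\perp$. So there is $Z\in\Sym$ with $\|Z\|\le1$ that vanishes on $K_{j-1}$ and satisfies $Zz=Z\phi_{j-1}=\|\phi_{j-1}\|w$. Indeed, a reflection within $K_{j-1}^\perp$, extended by zero, has these properties.

Moving $X$ in the direction $Z$ does not change $Xu_1,\dots,Xu_{j-1}$. So it does not change $K_j$ if $j<k$, or $\hat z$ if $j=k$. Therefore
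\[
|w^\T\partial_X\phi_j[Z]|=\rho\,\|\phi_{j-1}\|\,w^\T\widehat H^{-1}w\ge\rho\,\|\phi_{j-1}\|/(4\lambda).
\]
Lemma \ref{lem:markov}(b) gives $\rho\|\phi_{j-1}\|=O(\|\phi_j\|)$ for almost every $X$. We chain these bounds over $j$ and use $\|\phi_0\|\ge1/(4\lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:instance}]
For small $R_0$ we have $2\sum_e\rho_e\le\lambda$, which gives the bounds on $H_e$. Then $\|c_{e+1}-c_e\|+R_{e+1}\le R_e^3/\lambda+R_e^5\le R_e/2$, so $\cB_{e+1}\subset\cB_e'$.

The terms added at level $e$ are supported in $\cB_e$. Their derivatives of order $j\le3$ are bounded by $CR_e^{4-j}$, where $C$ depends only on $\chi$ and $d$. So the series converges in $C^3$, and all its partial sums have $C^3$ norm $O(R_0)$. Since $\mu<\bar\mu<\ell$, Assumption \ref{ass:f} holds for small $R_0$. The agreement outside $\cB_e$ follows from the nesting of the balls.

Let $F^{(e)}=\sum_if_i^{(e)}$. We claim that $\nabla F^{(e)}(x)=H_e(x-c_e)$ on $\cB_e$. This holds for $e=0$. If it holds for $e$, then on $\cB_e'$,
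\[
\nabla F^{(e+1)}(x)=H_{e+1}(x-c_e)-\sigma_e\mathbf e_1=H_{e+1}(x-c_{e+1}).
\]
Thus $\nabla F^{(e)}(c_e)=0$ for all $e$. Passing to the limit shows that $x^\star=\lim_ec_e$, and this point lies in every $\cB_e'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:epoch}]
The instances in the first claim agree outside $\cB_{e+1}$, and they differ only at $a$ and $b$. A derivative call at a point outside this ball has the same answer for all of them. So does a minimization call whose answer lies outside the ball, because that answer is the unique solution of the stationarity condition. Induction over the calls proves the first claim.

Now condition on the draws before level $e$, and assume $\cA_{e-1}$, which depends only on these draws. By the first claim, the memories at the start of $I_e$ do not depend on $(X,Y)=(X_e,Y_e)$. All earlier marked points lie outside $\cB_e\supset\cB_{e+1}$. Take $H=H_e$ and $\rho=\rho_e$ in \eqref{eq:z}. By \eqref{eq:scales}, a marked point $x$ of $I_e$ lies in $\cB_{e+1}$ exactly when
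\begin{equation}\label{eq:hit}
\|\hat z-z\|\le\rho^{\omega_e},\qquad\text{where }\hat z=(x-c_e)/\sigma_e .
\end{equation}

\vskip4pt
\noindent\textit{Bounding the complexity.} The nested balls $\cB_0\supset\cB_0'\supset\dots\supset\cB_e\supset\cB_e'$ divide $\RR^d$ into $2e+3$ regions, none of which depends on $(X,Y)$. On each region, $f_a^{(e+1)}$ is a polynomial in $(x,X)$ and $f_b^{(e+1)}$ is a polynomial in $(x,Y)$. Their degrees depend only on $\chi$.

Assign a region to each of the at most $2SL$ calls made by $a$ and $b$ in the epoch. Answer a derivative call using the polynomial of its region. Answer a minimization call with the stationary point in its region if there is exactly one, and with zero otherwise. This defines at most $(2e+3)^{2SL}$ modified computations. For every $(X,Y)$, the true run agrees with one of them.

Each modified computation is a composition of boundedly many semialgebraic maps of bounded complexity. The earlier draws, the starting memories, and the seed enter only through real coefficients. So its complexity is at most some $S'$ that does not depend on $e$, $R_0$, or the seed. We now fix one modified computation.

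\vskip4pt
\noindent\textit{Types (I) and (II).} Divide the epoch into at most $k+1$ consecutive blocks of at most $\Delta$ rounds. In type (I), let $\alpha_j$ and $\beta_j$ be the broadcasts of $a$ and $b$ in block $j$. In type (II), let them be the oracle answers received by $a$ and $b$ in block $j$. In either case, $Y$ affects the other agents only through the $\beta_j$.

Information leaving $b$ in round $t$ cannot affect a computation of $a$ before round $t+\Delta$. So everything that $a$ computes in block $j$ is a function of $(X,\beta_1,\dots,\beta_{j-1})$. This function is obtained by simulating the network with zeros in place of $\beta_j$. The same holds with $a$ and $b$ exchanged.

The first $k$ blocks thus form a $k$-exchange protocol. Each party sends at most $k\Delta B$ numbers in type (I) and at most $k\Delta(d+1)$ in type (II), so at most $d^2/16$ in both cases. Every marked point is a function of one view after $k$ exchanges. By Proposition \ref{prop:two}, the event \eqref{eq:hit} has probability at most $\rho^\nu$.

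\vskip4pt
\noindent\textit{Type (III).} Let $c_e+u_j$ be the query point of $a$ in round $j$ of the epoch, with $u_j=0$ if there is no call. The value and the gradient at this point depend on $X$ only through $Xu_j$, and no other oracle depends on $X$. So $u_j$ and all marked points of round $j$ are functions of $Xu_1,\dots,Xu_{j-1}$. Proposition \ref{prop:one} gives the same bound for \eqref{eq:hit}.

\vskip4pt
Only finitely many values of $k$ can occur, so one pair $\nu,\rho_0$ serves for all epochs. An epoch has at most $3SL$ marked points. A union bound over these points and over the modified computations completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:sharp}}\label{app:main}
We use Theorem \ref{thm:lower} in the following form. Divide time into windows of $W$ rounds. Suppose that each window is a union of epochs whose factors $2\omega+3$ have product at most $\Lambda$. Then $E_t\ge\frac12R_0^{\Lambda^{t/W+1}}$ for all $t$ with probability at least $1/2$, and $R_0$ may be arbitrarily small. Hence
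\begin{equation}\label{eq:window}
\ln p^\star\le(\ln\Lambda)/W .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first inequality is Theorem \ref{thm:phn}. For the second, fix an agent $i$ and write $m=m_i$ and $\Delta=\Delta_i$. We show that $\ln p^\star\le222\,\Phi(m,\Delta)$. Note that
\[
2k+7\le(2+m/\Delta)^3\qquad\text{whenever }0\le k\le m/\Delta .
\]
In the first three cases, $i\ne o$ and we take $a=o$ and $b=i$.

\vskip4pt
\noindent\textit{Case 1: $m=d^2/B$.} Use epochs of type (I) with $k=\lfloor m/(16\Delta)\rfloor$, one per window. Their length is $W=(k+1)\Delta\ge\max\{\Delta,m/16\}\ge(m+\Delta)/17$. By \eqref{eq:window}, $\ln p^\star\le51\,\Phi(m,\Delta)$.

\vskip4pt
\noindent\textit{Case 2: $m\le\Delta$.} Use epochs of type (I) with $k=0$ and $W=\Delta$. Then $\ln p^\star\le(\ln7)/\Delta\le6\,\Phi(m,\Delta)$.

\vskip4pt
\noindent\textit{Case 3: $m=\min\{d,\tau_i\}>\Delta$.} Take $W=m$. Since $\tau_o\ge\tau_i\ge m$, a window has at most two rounds in which $a$ or $b$ is Newton-type. Make each such round an epoch of type (I) with $k=0$.

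The remaining rounds form at most three intervals. Divide them into epochs of type (II) with $k=\lfloor m/(32\Delta)\rfloor$, which is allowed because $m(d+1)/32\le d^2/16$. Such an epoch may have length $(k+1)\Delta>m/32$, so $35$ of them suffice. The window then has at most $37$ epochs, and
\[
\ln p^\star\le111\ln(2+m/\Delta)/m\le222\,\Phi(m,\Delta).
\]

\noindent\textit{Case 4: $i=o$.} Here $\Delta=1$. If $m=d^2/B$, a neighbor of $o$ has the same pair $(m,\Delta)$, and Case 1 applies. Otherwise $m=\min\{d,\tau_o\}$. Take $a=o$, let $b$ be a neighbor, and set $W=m$.

A window has at most one Newton-type round of $a$, which we make an epoch of type (I) with $k=0$. The rest of the window consists of at most two epochs of type (III). Each of these factors is at most $2m+5\le(m+2)^2$. So $\ln p^\star\le6\ln(m+2)/m\le12\,\Phi(m,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
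Let $a$ have period $\infty$, and use only epochs of type (III) and length $d$. Then \eqref{eq:window} gives $\ln p^\star\le\ln(2d+5)/d$. No second agent is used.

For the converse we run Shamanskii's method \cite{shamanskii} over a shortest-path tree, using only gradients. Suppose that a cycle starts at a point with error at most $\mu\xi/(4M)$, where $\xi\le1/2$ is known. The root sends this point to all agents. They compute forward-difference matrices $J_i$ with step $\mu\xi/(4M\sqrt d)$, and they sum the columns along the tree in a pipeline. This takes at most $d+2D+1$ rounds.

The root then takes $k$ steps $w\leftarrow w-J^{-1}\nabla F(w)$ with $J=\sum_iJ_i$. Each step takes at most $2D+1$ rounds. As in the proof of Theorem \ref{thm:phn}, we have $\|J^{-1}\|\le2/(n\mu)$ and $\|J_i-\bar H_i\|\le\mu\xi/2$. By \eqref{eq:err} with all $y_i=w$, each step multiplies the error by at most $\xi$. So a cycle replaces $\xi$ by $\xi^{k+1}$, and
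\[
\ln p^\star\ge\frac{\ln(k+1)}{d+(k+1)(2D+1)}.
\]
Take $k+1=\lceil d/(D\ln d)\rceil$. If $\ln D=o(\ln d)$, the numerator is $(1-o(1))\ln d$ and the denominator is $(1+o(1))d$. Thus $\ln p^\star=(1+o(1))\ln d/d$, which gives the stated formula.
\end{proof}

\end{document}
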